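# Exact Error Floors for Closed-Loop Identification of Nonlinear Systems under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect identification of a nonlinear plant has a bias of second order in the measurement noise, because the controller feeds this noise into the nonlinearity. We determine how much of the bias any method can remove in the worst case. We consider a stable linear controller, Gaussian noise of known spectrum, and plants whose closed-loop operator has bounded incremental gain and curvature at most $M$. The task is to estimate the noise-free response to a prescribed signal from $N$ experiments of length $T$. If $N,T\to\infty$ with $\ln N=o(T)$, the worst-case error of indirect Internal Controller Identification (ICI) tends to $M/2$ times the power of the fed-back noise. The minimax error over all exogenous excitations and all estimators tends to exactly half of this value, and any exponential growth of $N$ lowers it. If arbitrary feedback is allowed and the linearization is known, but some actuator noise is present, the floor is given by an $\mathcal H_2$ distance. This second floor is exact in the small-noise limit, and is positive if and only if the linearized plant has a pole outside the unit circle. For exogenous excitation and long fading memory, we also find the exact constant for every order of smoothness.

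## 1 Introduction

Unstable plants must be identified under feedback, and feedback returns the sensor noise to the plant input. For a linear plant, the effect of this noise averages out. A nonlinear plant rectifies it, so the average measured response differs from the noise-free response that the model should reproduce.

*Indirect methods* fit the map from the excitation to the output and then recover the plant from the known controller. They are consistent for linear systems [2,3], while their nonlinear extensions assume a high signal-to-noise ratio [4]. The ICI framework of Meroi, Boroujeni, Massai and Ferrari-Trecate [1] (see also [5]) makes this approach practical for neural models. Its analysis shows that the remaining bias is of second order in the noise and is governed by curvature. It leaves open whether a better estimator, excitation or controller could remove this bias.

*Lower bounds* for identification and learning-based control have mostly addressed parametric linear models [6,7]. The closest nonlinear result is [8], where smooth features supported in a rarely visited region defeat non-active exploration. Functions that vanish wherever data are available are also a standard tool in numerical analysis [9]. In our problem, the experimenter knows which trajectory matters and may steer toward it, so the region must remain out of reach under every design.

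*Measurement-error methods* address a related problem, since noise added to a designed input is a Berkson error [10]. Adding further noise and extrapolating back to zero is the SIMEX idea of [11], which our upper bounds use. Errors of order $(\text{noise power})^{s/2}$ are known for the different task of evaluating a known $s$-smooth functional at an unknown Gaussian mean [12]. We also use the duality of optimal recovery [13], and our dependence on unstable poles is familiar from stabilization over noisy channels [14].

**Contributions.** For a stable linear controller, Gaussian noise of known spectrum and a prescribed test signal:

1. We construct two smooth plants whose ICI operators differ from a linear one by a single state with time constant $L$. With high probability, they produce identical data until the sample size is exponential in $L$ (Theorem 1).
2. Under a curvature bound, exogenous excitation and subexponential $N$, we prove that the worst-case error of indirect ICI can be improved by a factor of exactly two (Theorem 2). The restriction on $N$ is sharp (Proposition 1).
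3. Under arbitrary feedback, with a known linearization and small actuator noise, we find the exact leading term of the error and relate it to the unstable poles (Theorem 3 and Corollary 2).
4. For exogenous excitation and long fading memory, we find the exact floor under a bound on the $s$-th derivative, for every $s$ (Theorem 4).

### 1.1 Notation

Signals are indexed by $t=0,\dots,T-1$. We write $|\cdot|$ for the Euclidean norm, $\|a\|_1=\sum_t|a_t|$ and $\|a\|_2^2=\sum_t|a_t|^2$.

A transfer matrix is *stable* if it is rational and proper, with all poles in $|z|<1$. It acts from zero initial conditions, and the same symbol denotes its block Toeplitz matrix on the horizon. Its norms are $\|\cdot\|_{\mathcal H_2}$ and $\|\cdot\|_\infty$. FIR means causal with finite impulse response.

For a memory length $L\ge2$, set $\alpha=1-1/L$ and $\pi_{tj}=\alpha^{t-1-j}/L$ for $j<t$. The fading-memory inner product (cf. [15]) is $\langle a,b\rangle_{(t)}=\sum_{j<t}\pi_{tj}\,a_j^\top b_j$, with seminorm $\|\cdot\|_{(t)}$. Then
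$$\pi_{tj}\le 1/L,\qquad \sum_{j<t}\pi_{tj}=1-\alpha^t,\qquad \sum_t\|a\|_{(t)}^2\le\|a\|_2^2. \tag{1}$$
The constants $c,C>0$ may change from line to line and never depend on $T$, $N$ or $L$.

## 2 Problem formulation

### 2.1 Closed-loop system dynamics

We consider a strictly causal plant $G$ in the loop
$$y=G(u+d)+v,\qquad u=Ky+r,\qquad v=\sigma Hw,\qquad d=\varepsilon\sigma\tilde w .$$
Here $w$ and $\tilde w$ are independent standard Gaussian white noises, drawn afresh in each experiment. The transfer matrices $K\neq0$, $H$ and $H^{-1}$ are stable. The experimenter knows $K,H,\sigma,\varepsilon$ and records $(r,u,y)$.

By [1, Theorem 1 and Corollary 1], the relation $G(u)=S(u-KG(u))$ is a bijection between the strictly causal plants $G$ stabilized by $K$ and the strictly causal $\ell_p$-stable operators $S$. In terms of this *ICI operator*, the loop reads
$$y=S(\omega)+v,\qquad \omega=r+Kv+d. \tag{2}$$
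Every strictly causal map on the horizon becomes $\ell_p$-stable when extended by zero. Hence all operators below describe plants stabilized by $K$.

A *design* chooses the excitations of $N$ successive experiments, using earlier experiments and an independent random seed. We distinguish two protocols.

- **Exogenous excitation (ex).** The signal $r$ is fixed before its experiment starts, and $\varepsilon=0$. This includes the data collection of [1].
- **Arbitrary feedback (fb).** The value $r_t$ may also depend on the current measurements $y_{0:t}$, and $0<\varepsilon\le1$.

The second protocol allows any nonlinear or adaptive controller, since $r$ can cancel $Ky$. The actuator noise excludes an artifact: without it, replaying a recorded input would reproduce a trajectory of an unstable plant exactly, in open loop.

### 2.2 Identification objective

Fix any test signal $r^\star$, known to the experimenter. The target is the noise-free response $S(r^\star)$, and an estimate $\hat y$ has loss $\|\hat y-S(r^\star)\|_1/T$. For a class $\mathcal A$ of operators, the minimax error is
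$$\mathcal R(\mathcal A)=\inf_{\text{design},\ \hat y}\ \sup_{S\in\mathcal A}\ \frac1T\,\mathbb E\|\hat y-S(r^\star)\|_1 .$$
We write $\mathcal R_{\rm ex}$ or $\mathcal R_{\rm fb}$ according to the protocol.

**Definition 1 (Bounded gain and curvature).** The class $\mathcal C$ consists of the strictly causal $C^2$ operators such that, for all $\omega,\omega',h$,
$$\|S(\omega)-S(\omega')\|_2\le\gamma\|\omega-\omega'\|_2,\qquad \|D^2S(\omega)[h,h]\|_1\le M\|h\|_2^2. \tag{3}$$
Given a stable, strictly proper $S^\circ$, the subclass $\mathcal C^\circ$ consists of those with $DS(r^\star)=S^\circ$.

For example, a strictly proper stable scalar filter $B$ followed by a static nonlinearity $f$ satisfies the curvature bound with $M=\sup|f''|\,\|B\|_\infty^2$. In $\mathcal C^\circ$, the linearized plant $G^\circ=(I+S^\circ K)^{-1}S^\circ$ is known.

With $F=(I+S^\circ K)H$, define
$$V_{\rm ex}=\|KH\|_{\mathcal H_2}^2,\qquad V_{\rm fb}=\inf_{Q\ \rm FIR}\|KH+QF\|_{\mathcal H_2}^2\le V_{\rm ex}. \tag{4}$$
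Thus $\sigma^2V_{\rm ex}$ is the power of the fed-back noise, and $\sigma^2V_{\rm fb}$ is the part that no additional linear feedback can cancel. Whenever $\mathcal C$ or $\mathcal C^\circ$ is used, we assume $\gamma\ge\|S^\circ\|_\infty+2M\sigma\sqrt{V_{\rm ex}}$.

## 3 Plants that closed-loop data cannot distinguish

### 3.1 Construction

We add to $S^\circ$ a term that acts only after $\omega$ has stayed close to $r^\star$ for a long time. Its shape comes from a scalar extremal problem. For an integer $s\ge1$, let $k_s(x)=x^{s-1}/(s-1)!$ for $x>0$ and $k_s(x)=0$ otherwise, and set
$$c_s=\min_{\deg p<s}\int_{-1}^1|k_s(x)-p(x)|\,dx>0. \tag{5}$$
We have $c_1=1$ and $c_2=1/4$. For the latter, $p(x)=(2x+1)/4$ leaves the residual $(|x|-\frac12)/2$, whose sign is orthogonal to $1$ and $x$.

Let $\mathcal F_s$ be the set of even $C^\infty$ functions $\varphi$ supported in $[-1,1]$ with $|\varphi^{(s)}|\le1$. Taylor's formula at $x=1$ shows that they satisfy $|\varphi'|\le1$.

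**Lemma 1.**

(a) $\sup_{\varphi\in\mathcal F_s}\varphi(0)\ge c_s$.

(b) Let $\varphi$ be even and smooth, with $|\varphi^{(s)}|\le1$. In every Euclidean space, $\Phi(x)=\varphi(|x|)$ satisfies $|D^s\Phi(x)[h,\dots,h]|\le|h|^s$ for $x\ne0$.

**Proof.** (a) By $L^1$–$L^\infty$ duality, there is a function $\psi$ on $[-1,1]$ with $|\psi|\le1$ and $\int k_s\psi=c_s$ that is orthogonal to all polynomials of degree less than $s$. The function $\varphi_0(x)=\int_{-1}^1k_s(y-x)\psi(y)\,dy$ vanishes for $|x|\ge1$. It has $\varphi_0(0)=c_s$, and $\varphi_0^{(s-1)}$ is 1-Lipschitz. Take the even part of $\theta^s\varphi_0(x/\theta)$, with $\theta<1$ close to $1$, and convolve it with a narrow even mollifier.

(b) We may work in a plane, with $x=(r,0)$, $r>0$, $|h|=1$ and $h_1\ge0$. On the first axis, the odd derivatives of $\Phi$ in the second coordinate vanish, and $\partial_2^{2j}\Phi=(2j-1)!!\,(r^{-1}\partial_r)^j\varphi$. Therefore
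$$D^s\Phi(x)[h,\dots,h]=\sum_{2j\le s}\binom s{2j}(2j-1)!!\;h_1^{s-2j}h_2^{2j}\;\partial_r^{s-2j}(r^{-1}\partial_r)^j\varphi(r).$$
If $f'(0)=0$, then $r^{-1}f'(r)=\int_0^1f''(ur)\,du$. Repeated use of this identity writes the sum as $\int\varphi^{(s)}(ur)\,m(du)$, where $m$ is a nonnegative measure on $(0,1]$ independent of $\varphi$. It remains to show that $m$ has mass at most one.

The computation only needs the odd derivatives of order less than $s$ to vanish at $0$. It therefore applies to $r^s/s!$ on $r\ge0$, so the mass of $m$ is the $s$-th derivative of $|x|^s/s!$ along $h$. With $n_\vartheta=(\cos\vartheta,\sin\vartheta)$,
$$|x|^s=\int_0^{2\pi}|x^\top n_\vartheta|^s\,d\vartheta\Big/\int_0^{2\pi}|h^\top n_\vartheta|^s\,d\vartheta .$$
Along $h$, the $(s-1)$-th derivative of $|x^\top n_\vartheta|^s$ is Lipschitz with constant $s!\,|h^\top n_\vartheta|^s$. The mass is thus at most one. $\square$

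Let $V$ denote $V_{\rm ex}$ or $V_{\rm fb}$ according to the protocol, and suppose $V>0$. Fix $\varphi\in\mathcal F_s$, $\eta\in(0,\frac12]$ and a unit output vector $\mathsf e$. With $\rho^2=(1-\eta)\sigma^2V$, define $S^\pm=S^\circ\pm\Delta$ by
$$x_0=\sigma^2V,\qquad x_{t+1}=\alpha x_t+\frac{|\omega_t-r_t^\star|^2}{L},\qquad \Delta_t(\omega)=M\rho^s\,\varphi\big(\sqrt{x_t}/\rho\big)\,\mathsf e. \tag{6}$$
The state $x_t$ resembles the temperature of an actuator heated by the fed-back noise. The two plants differ only once it has cooled below $\rho^2$.

### 3.2 Lower bound

**Theorem 1.** The operators in (6) have the following properties.

**T.1** *(Regularity.)* The operator $\Delta$ is smooth and strictly causal, with incremental $\ell_2$-gain at most $M\rho^{s-1}$. Moreover, $D\Delta(r^\star)=0$ and $|D^s\Delta_t(\omega)[h,\dots,h]|\le M\|h\|_{(t)}^s$. In particular, $S^\pm\in\mathcal C^\circ$ when $s=2$.

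**T.2** *(Separation.)* $\|S^+(r^\star)-S^-(r^\star)\|_1/T\ge2M\rho^s(\varphi(0)-3L/T)$.

**T.3** *(Indistinguishability.)* There are $c,C>0$, depending only on $K,H,S^\circ$, such that the following holds. Suppose $\eta L\ge C$ under protocol ex, or $\eta L\ge C\ln(2/\varepsilon)$ under protocol fb. Run any design on $S^+$ and $S^-$ with the same seed and noise. Then the two datasets are identical, except with probability at most $CNTe^{-c\eta^2L}$.

**Corollary 1.** Suppose $L=o(T)$ and $\ln(NT)=o(L)$. Under protocol fb, suppose also $\ln(2/\varepsilon)=o(L)$. If $\mathcal A$ contains the pairs (6) for all $\varphi$ and $\eta$, then
$$\liminf_{T\to\infty}\mathcal R(\mathcal A)\ge c_sM(\sigma^2V)^{s/2}.$$

**Proof of Theorem 1.** We have $x_t=\alpha^t\sigma^2V+\|\omega-r^\star\|_{(t)}^2$. Thus $\sqrt{x_t}$ is the Euclidean norm of a nonvanishing affine function of $\omega$, and T.1 follows from Lemma 1(b), $|\varphi'|\le1$ and (1). At $\omega=r^\star$, we have $\varphi(\sqrt{x_t}/\rho)\ge\varphi(0)-\sqrt2\,\alpha^{t/2}$. Since $\sum_t\alpha^{t/2}\le2L$, this gives T.2.

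For T.3, run the design on the linear operator $S^\circ$. Consider one experiment, and condition on the seed and all earlier experiments. By (2),
$$\omega=r+\sigma\xi,\quad y=S^\circ r+\sigma\nu,\qquad\text{where}\quad \xi=KHw+\varepsilon\tilde w,\quad \nu=Fw+\varepsilon S^\circ\tilde w. \tag{7}$$
Put $a=(r-r^\star)/\sigma$. Under protocol ex, $a$ is deterministic. Under protocol fb, induction on $t$ shows that $a_t$ is a function of $\nu_{0:t}$. We first isolate a component of $\xi$ that the experimenter cannot predict.

**Lemma 2.** There is a signal $g$, linear in $(w,\tilde w)$, such that $\operatorname{Cov}(g)\preceq CI$ and
$$\sum_t\Big(V-\mathbb E\big[2g_t^\top\xi_t-|g_t|^2\big]\Big)_+\le D .$$
Under protocol ex, $D=C$. Under protocol fb, $D=C\ln(2/\varepsilon)$ and each $g_t$ is independent of $\nu_{0:t}$.

*Proof of Lemma 2.* Under protocol ex, take $g=\xi$. Then $\mathbb E|\xi_t|^2$ converges geometrically to $V$.

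Under protocol fb, let $A$ be the component of $KH$ orthogonal in $\mathcal H_2$ to all $QF$ with $Q$ FIR. Then
$$\langle A,QF\rangle=0,\qquad \langle A,KH\rangle=\|A\|_{\mathcal H_2}^2=V .$$
Since $F$ is square and $F(\infty)$ is invertible, it has a rational factorization $F=F_oF_i$ with $F_o$ outer and $F_i$ square and inner [16]. The closure of $\{QF\}$ is $\mathcal H_2F_i$. Hence $A=(KHF_i^{-1})_-F_i$, where $(\cdot)_-$ is the component orthogonal to $\mathcal H_2$. So $A$ is rational and lies in $\mathcal H_2$, which makes it stable. Its truncation $A^{(t)}$ to lags $0,\dots,t$ satisfies $\|A-A^{(t)}\|_{\mathcal H_2}\le C\beta^t$ for some $\beta\in(0,1)$.

Let $\hat g_t=\mathbb E[(Aw)_t\mid\nu_{0:t}]$. By Gaussianity, $\hat g_t=(Q\nu)_t$ for an FIR matrix $Q$ of order at most $t$, which depends on $t$. Orthogonality gives
$$\mathbb E|\hat g_t|^2=\mathbb E\big[(Aw)_t^\top(Q\nu)_t\big]=\langle A^{(t)}-A,QF\rangle\le C\beta^t\|Q\|_{\mathcal H_2}.$$
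The identity $FH^{-1}-S^\circ K=I$ implies $\|b\|_2\le C(\|F^\top b\|_2+\|S^{\circ\top}b\|_2)$ for all $b$. Consequently,
$$\operatorname{Cov}(\nu)=FF^\top+\varepsilon^2S^\circ S^{\circ\top}\succeq c\,\varepsilon^2I,$$
and $\mathbb E|\hat g_t|^2\ge c\,\varepsilon^2\|Q\|_{\mathcal H_2}^2$. Combining the two bounds yields $(\mathbb E|\hat g_t|^2)^{1/2}\le C\beta^t/\varepsilon$.

Let $t_0$ be the least nonnegative integer with $\beta^{t_0}\le\varepsilon$. Set $g_t=0$ for $t<t_0$, and $g_t=(Aw)_t-\hat g_t$ otherwise. Then $g_t$ is independent of $\nu_{0:t}$. Since $\sum_{t\ge t_0}\mathbb E|\hat g_t|^2\le C$ and $\|A\|_\infty<\infty$, we have $\operatorname{Cov}(g)\preceq CI$. For $t\ge t_0$,
$$\mathbb E|g_t|^2\le V,\qquad \mathbb E[g_t^\top\xi_t]=\langle A^{(t)},KH\rangle-\mathbb E[\hat g_t^\top\xi_t]\ge V-C\beta^{t-t_0}.$$
The sum in the lemma is therefore at most $Vt_0+C$. $\square$

Next, let $b$ be deterministic under protocol ex, or let each $b_t$ be a function of $\nu_{0:t}$ under protocol fb. We claim that
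$$\mathbb E\exp\Big(b^\top g-\tfrac12\,b^\top\operatorname{Cov}(g)\,b\Big)=1. \tag{8}$$
Only the second case needs proof. Whiten $\nu$ causally to obtain standard innovations $\nu'$, and write $g=U\nu'+g'$ with $g'$ independent of $\nu'$. By Lemma 2, the block $U_{tj}$ vanishes for $j\le t$. Hence $(U^\top b)_j$ depends only on $\nu'_{0:j-1}$. Since $\operatorname{Cov}(g)=UU^\top+\operatorname{Cov}(g')$, integrating over $g'$ and then over $\nu'_{T-1},\dots,\nu'_0$ proves (8).

Now fix $t$, and let $X=2\langle g,\xi\rangle_{(t)}-\|g\|_{(t)}^2$. Completing the square and applying Lemma 2 give
$$\|a+\xi\|_{(t)}^2\ge X+2\langle g,a\rangle_{(t)},\qquad \mathbb EX\ge(1-\alpha^t)V-D/L .$$
The hypothesis on $L$ ensures $D/L\le\eta V/3$. If $x_t<\rho^2$, then $\|a+\xi\|_{(t)}^2<(1-\alpha^t)V-\eta V$, and in particular $\|a\|_{(t)}\le\sqrt V+\|\xi\|_{(t)}$. One of the following events must then occur:

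1. $X<\mathbb EX-\eta V/3$;
2. $\|\xi\|_{(t)}^2>\mathbb E\|\xi\|_{(t)}^2+1$;
3. $\langle g,a\rangle_{(t)}<-\eta V/6$ and $\|a\|_{(t)}\le C$.

For a standard Gaussian vector $\zeta$, the Hanson–Wright inequality [17] states that
$$\mathbb P\big(|\zeta^\top B\zeta-\operatorname{tr}B|>u\big)\le2\exp\big(-c\min\{u^2/\|B\|_F^2,\ u/\|B\|\}\big). \tag{9}$$
Both $X$ and $\|\xi\|_{(t)}^2$ are such quadratic forms. By (1) and the bounded covariances of $g$ and $\xi$, they have $\|B\|\le C/L$ and $\|B\|_F^2\le C/L$. The first two events thus have probability at most $Ce^{-c\eta^2L}$.

For the third event, use (8) with $b_j=-\lambda\pi_{tj}a_j$ for $j<t$ and $b_j=0$ otherwise. On that event, $b^\top g>\lambda\eta V/6$ and $b^\top\operatorname{Cov}(g)b\le C\lambda^2/L$. Markov's inequality bounds its probability by $\exp(-\lambda\eta V/6+C\lambda^2/L)$. Optimizing over $\lambda>0$ gives $e^{-c\eta^2L}$.

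By a union bound, $x_t\ge\rho^2$ at all times in all experiments, except with probability $CNTe^{-c\eta^2L}$. In that case $\Delta(\omega)=0$ throughout, so the signals generated by $S^\circ$ also solve the loop equations of $S^+$ and $S^-$. Strict causality makes these solutions unique, which proves T.3. $\square$

**Proof of Corollary 1.** When the datasets coincide, so do the estimates. Their two losses then sum to at least the separation in T.2. By T.3, one of the two expected losses is at least $M\rho^s\varphi(0)-o(1)$. Let $\eta\to0$ and apply Lemma 1(a). $\square$

**Remark 1 (Time-invariant plants).** If $r^\star$ is constant, then $S^\pm$ are time-invariant and have one more state than $S^\circ$. If also $|r^\star_t|>\sigma\sqrt V$, then $\Delta(0)=0$, and $\Delta(\omega)$ is eventually zero whenever $\omega_t\to0$. Since $\Delta$ is bounded, $S^\pm$ are then $\ell_p$-stable for every $p$ without truncation.

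## 4 Exact error floors

### 4.1 Exogenous excitation

Give indirect ICI the test signal $r=r^\star$ in every experiment, together with an unrestricted model class. Its least-squares prediction at $r^\star$ is then the sample mean $\bar y$ of the outputs. Training on a random excitation leads to the same bias, since the population minimizer is $\mathbb E[y\mid r]$.

**Theorem 2.** Let $N,T\to\infty$ with $\ln N=o(T)$, and let $\mathcal A$ be $\mathcal C$ or $\mathcal C^\circ$. Under protocol ex,
$$\sup_{S\in\mathcal A}\frac1T\mathbb E\|\bar y-S(r^\star)\|_1\to\frac12M\sigma^2V_{\rm ex},\qquad \mathcal R_{\rm ex}(\mathcal A)\to\frac14M\sigma^2V_{\rm ex}.$$

The theorem does not require $\sigma\to0$. Its condition on $N$ cannot be relaxed.

**Proposition 1.** If $\liminf_{T\to\infty}(\ln N)/T>0$, then $\limsup_{T\to\infty}\mathcal R_{\rm ex}(\mathcal C)<\frac14M\sigma^2V_{\rm ex}$.

**Proof of Theorem 2.** The lower bound on $\mathcal R_{\rm ex}$ is Corollary 1 with $s=2$ and $L=\sqrt{T\ln(NT)}$.

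For the upper bounds, let $\xi$ be any centered Gaussian signal with $\mathbb E|\xi_t|^2\le P$ for all $t$, and put $\mu(\lambda)=\mathbb E\,S(r^\star+\lambda\sigma\xi)$. This function is even, $\mu(0)=S(r^\star)$, and $\|\mu''\|_1\le TM\sigma^2P$ by (3). Since $\mu(\lambda)-\mu(0)=\int_0^\lambda(\lambda-\tau)\mu''(\tau)\,d\tau$,
$$\frac1T\|\mu(1)-\mu(0)\|_1\le\frac12M\sigma^2P. \tag{10}$$
For $\delta>0$, the same formula gives
$$\frac1T\Big\|\mu(1)-\frac{\mu(1+\delta)-\mu(1)}{2\delta}-\mu(0)\Big\|_1\le\frac{1+\delta}{4}M\sigma^2P. \tag{11}$$
Indeed, the kernel multiplying $\mu''(\tau)$ equals $\frac12-\tau$ on $[0,1]$ and $-(1+\delta-\tau)/(2\delta)$ on $[1,1+\delta]$. Its absolute value integrates to $(1+\delta)/4$.

Take $\xi=KHw$ and $P=V_{\rm ex}$. For $\lambda\ge1$, apply $r=r^\star+\sigma\sqrt{\lambda^2-1}\,\xi'$, where $\xi'$ is a simulated independent copy of $\xi$. Then $\mathbb Ey=\mu(\lambda)$, and the gain bound gives $\mathbb E\|y-S(r^\star)\|_2^2\le CT$. An average of $\lfloor N/2\rfloor$ such outputs estimates $\mu(\lambda)$ with expected loss at most $C/\sqrt N$. Both upper bounds now follow from (10) and (11), on letting $N\to\infty$ and then $\delta\to0$.

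It remains to show that $\bar y$ attains the constant $1/2$. Choose a smooth even $\chi$ with $\chi(x)=x^2/2$ on $[-1,1]$, $|\chi'|\le2$ and $|\chi''|\le1$. With $\rho_0=\sigma\sqrt{V_{\rm ex}}$ and $L=\sqrt T$, set
$$S_t(\omega)=(S^\circ\omega)_t+M\rho_0^2\,\chi\big(\|\omega-r^\star\|_{(t)}/\rho_0\big)\,\mathsf e .$$
This operator lies in $\mathcal C^\circ$ by Lemma 1(b) and (1). The variable $\|\xi\|_{(t)}^2$ has mean $V_{\rm ex}+O(\alpha^t+1/L)$ and variance $O(1/L)$. Hence the bias of $\bar y_t$ tends to $M\rho_0^2\,\mathsf e/2$, uniformly for $t\ge T^{3/4}$. Jensen's inequality completes the proof. $\square$

**Proof of Proposition 1.** We show that exponentially many experiments give access to $\mu(\lambda)$ for some $\lambda<1$. Let $n$ be the dimension of the stacked noise $w$, which is proportional to $T$. On $\mathbb R^n$, define the Laguerre polynomials $\Lambda_k(x)=L_k^{(n/2-1)}(|x|^2/2)$. We use three standard facts, for $0<q<1$ and the standard Gaussian measure (see [18] for Mehler's formula and hypercontractivity).

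- The orthogonal series $\sum_kq^k\Lambda_k$ is the density of $\mathcal N(0,(1-q)I)$ relative to $\mathcal N(0,I)$, and $\sum_kq^k\,\mathbb E\Lambda_k^2=(1-q)^{-n/2}$.
- The polynomial $\Lambda_k$ lies in the Hermite chaos of degree $2k$. Thus $\mathbb E[\Lambda_k(w')\mid\zeta]=\varrho^{2k}\Lambda_k(\zeta)$ for jointly Gaussian standard vectors with cross-covariance $\varrho I$.
- A polynomial $W$ of degree at most $2m$ satisfies $(\mathbb EW^4)^{1/2}\le9^m\,\mathbb EW^2$.

Fix $\theta\in(0,1)$, and put $q=2\theta/(1+\theta)$ and $m=\lceil n\ln(1-q)/\ln q\rceil$. Apply $r=r^\star+\sqrt\theta\,\sigma KHw'$ with a simulated standard Gaussian $w'$. The output is
$$y=S(r^\star)+f(\sqrt{1+\theta}\,\zeta)+v,\qquad \zeta=\frac{w+\sqrt\theta\,w'}{\sqrt{1+\theta}},$$
where $f(x)=S(r^\star+\sigma KHx)-S(r^\star)$ satisfies $\|f(x)\|_2\le C|x|$. Let $y^0$ be the output of another experiment with $r=r^\star$, and form
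$$Z=y^0+W(y-y^0),\qquad W=\sum_{k\le m}2^k\Lambda_k(w').$$
Since $\mathbb EW=1$ and $W$ is independent of $(v,y^0)$, the second fact gives
$$\mathbb EZ=S(r^\star)+\mathbb E\Big[f(\sqrt{1+\theta}\,\zeta)\sum_{k\le m}q^k\Lambda_k(\zeta)\Big].$$
With the full series, this would equal $\mu(\sqrt{1-\theta})$, because $(1+\theta)(1-q)=1-\theta$. The omitted tail has second moment at most $q^m(1-q)^{-n/2}\le(1-q)^{n/2}$. By Cauchy–Schwarz, $\|\mathbb EZ-\mu(\sqrt{1-\theta})\|_1/T\to0$.

Moreover, $\mathbb EW^2\le(4/q)^m(1-q)^{-n/2}$, so the third fact gives
$$\frac1T\mathbb E\|Z-S(r^\star)\|_2^2\le C\,(36/q)^m(1-q)^{-n/2}.$$
The exponential growth rate of this bound in $T$ tends to zero as $\theta\to0$. For every sufficiently small $\theta$, an average of $\lfloor N/4\rfloor$ copies of $Z$ therefore estimates $\mu(\sqrt{1-\theta})$ with vanishing loss, uniformly over $\mathcal C$.

Do this at two levels $\lambda<(1+\delta)\lambda<1$ close to $1$, and apply (11) with $\lambda\xi$ in place of $\xi$. The limiting error is at most $(1+\delta)\lambda^2M\sigma^2V_{\rm ex}/4$, and $(1+\delta)\lambda^2<1$. $\square$

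### 4.2 Arbitrary feedback

An experimenter who may change the controller can cancel part of the fed-back noise. The next theorem determines the best possible outcome.

**Theorem 3.** Let $N,T\to\infty$ with $\ln N=o(T)$. For every $\varepsilon\in(0,1]$, and also for $\varepsilon=e^{-o(T)}$,
$$\liminf_{T\to\infty}\mathcal R_{\rm fb}(\mathcal C^\circ)\ge\frac14M\sigma^2V_{\rm fb}.$$
This bound is exact in the small-noise limit:
$$\lim_{\sigma,\varepsilon\downarrow0}\ \limsup_{T\to\infty}\ \sigma^{-2}\,\mathcal R_{\rm fb}(\mathcal C^\circ)=\frac14MV_{\rm fb}.$$

**Corollary 2.** We have $V_{\rm fb}>0$ if and only if $G^\circ$ has a pole in $|z|>1$. For a single-input single-output plant with white noise ($H=1$) and a proportional controller $K=\kappa$, the floor is
$$\frac14M\sigma^2V_{\rm fb}=\frac14M\kappa^2\sigma^2\Big(1-\prod_i|p_i|^{-2}\Big), \tag{12}$$
where $p_i$ are the poles of $G^\circ$ in $|z|>1$, counted with multiplicity.

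**Proof of Theorem 3.** The lower bound is trivial if $V_{\rm fb}=0$. Otherwise, it is Corollary 1 with $s=2$ and $L=\sqrt{T\ln(2NT/\varepsilon)}$.

For the upper bound, fix $\delta>0$ and an FIR matrix $Q$ with $\|KH+QF\|_{\mathcal H_2}^2\le V_{\rm fb}+\delta$. Assume $\sigma\le1$. Constants may depend on $Q$ and $\delta$, but not on $\sigma$ or $\varepsilon$. With $\xi$ and $\nu$ as defined in (7), the Gaussian signal $\xi_Q=\xi+Q\nu$ satisfies
$$\mathbb E|\xi_{Q,t}|^2\le P:=V_{\rm fb}+\delta+C\varepsilon^2 .$$
We estimate $\mu(\lambda)=\mathbb E\,S(r^\star+\lambda\sigma\xi_Q)$ for $\lambda\in\{1,1+\delta\}$ and then use (11).

Let $R(h)=S(r^\star+h)-S(r^\star)-S^\circ h$. Polarization of (3) gives $\|D^2S[h,h']\|_1\le M\|h\|_2\|h'\|_2$. Since $DR(0)=0$,
$$\|R(h)-R(h')\|_1\le M\max\{\|h\|_2,\|h'\|_2\}\,\|h-h'\|_2. \tag{13}$$
For $r=r^\star+a$, the experimenter can compute
$$\tilde y:=y-S^\circ a=S(r^\star)+R(h)+\sigma\nu,\qquad h=a+\sigma\xi .$$

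Use one third of the experiments with $a=0$, and call their average output $\hat y^0$. By (13) and the gain bound, $\mathbb E\|\hat y^0-S(r^\star)\|_1\le CT\sigma^2$ for large $N$. For each value of $\lambda$, use another third with the feedback
$$a=\operatorname{sat}\big(Q(\tilde y-\hat y^0)\big)+\sigma\sqrt{\lambda^2-1}\,\xi_Q' .$$
Here $\xi'_Q$ is a simulated independent copy of $\xi_Q$, and $\operatorname{sat}$ projects each time sample onto the ball of radius $\sigma^{3/4}$. This law is causal because $S^\circ$ is strictly proper.

We then have $h=h^\circ+q$, where $h^\circ=\sigma(\xi_Q+\sqrt{\lambda^2-1}\,\xi'_Q)$ has the law of $\lambda\sigma\xi_Q$, and
$$q=\operatorname{sat}(\sigma Q\nu+p)-\sigma Q\nu,\qquad p=Q\big(S(r^\star)-\hat y^0+R(h)\big).$$
Saturation gives $\mathbb E\|h\|_2^2\le CT\sigma^{3/2}$, so (13) yields $\mathbb E\|p\|_1\le CT\sigma^{3/2}$. For vectors $b$ and $b'$,
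$$|\operatorname{sat}(b+b')-\operatorname{sat}(b)|^2\le2\sigma^{3/4}|b'|,\qquad |\operatorname{sat}(b)-b|^2\le\sigma^{-3/2}|b|^4 .$$
It follows that $\mathbb E\|q\|_2^2\le CT(\sigma^{9/4}+\sigma^{5/2})$. A second use of (13), with Cauchy–Schwarz, gives
$$\mathbb E\|R(h)-R(h^\circ)\|_1\le CT\sigma^{17/8}.$$

Given $\hat y^0$, the experiments at each level are independent and identically distributed, and $\mathbb E\|\tilde y-S(r^\star)\|_2^2\le CT$. Since $\mu(\lambda)=S(r^\star)+\mathbb ER(h^\circ)$, the average of $\tilde y$ estimates $\mu(\lambda)$ with expected loss at most $C(\sigma^{17/8}+N^{-1/2})$. By (11),
$$\limsup_{T\to\infty}\mathcal R_{\rm fb}(\mathcal C^\circ)\le\frac{1+\delta}4M\sigma^2\big(V_{\rm fb}+\delta+C\varepsilon^2\big)+C\sigma^{17/8}.$$
Divide by $\sigma^2$, let $\sigma,\varepsilon\to0$, and then let $\delta\to0$. $\square$

**Proof of Corollary 2.** We have $G^\circ=(I+S^\circ K)^{-1}S^\circ$ and $(I+S^\circ K)^{-1}=I-G^\circ K$. So the poles of $G^\circ$ in $|z|>1$ are the zeros of $\det F$ there. If there are none, $F$ is outer and $V_{\rm fb}=0$.

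Otherwise, $F(p)b=0$ for some $|p|>1$ and $b\ne0$. Then $S^\circ(p)K(p)H(p)b=-H(p)b\ne0$. Consequently, $(KH+QF)(p)\,b=K(p)H(p)b$ is a nonzero vector independent of $Q$. Evaluation at $p$ is continuous on $\mathcal H_2$, so $V_{\rm fb}>0$.

In the scalar case, the inner factor $F_i$ is the Blaschke product with zeros $p_i$. The projection of the constant $\kappa$ onto $\mathcal H_2F_i$ has norm $|\kappa F_i(\infty)|=|\kappa|\prod_i|p_i|^{-1}$, which gives (12). $\square$

**Example 1 (Feedback-stabilized unstable scalar system).** The unstable benchmark of [1], linearized at the origin, has plant pole $4$ and controller gain $\kappa=-3.2$. Consider the class $\mathcal C^\circ$ around this linear loop, with white noise and subexponential $N$. The limiting worst-case error of indirect ICI is $5.12\,M\sigma^2$, and the best exogenous method attains $2.56\,M\sigma^2$. With any fixed amount of actuator noise, no redesign of the controller, excitation and estimator goes below $2.4\,M\sigma^2$.

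### 4.3 Other degrees of smoothness

Let $\mathcal C_{s,L}$ be the class of strictly causal $C^s$ operators with incremental $\ell_2$-gain at most $\gamma$ and
$$|D^sS_t(\omega)[h,\dots,h]|\le M\|h\|_{(t)}^s\qquad\text{for all }t,\omega,h.$$

**Theorem 4.** Fix $s\ge1$ and $\gamma\ge M(\sigma^2V_{\rm ex})^{(s-1)/2}$. If $N,T\to\infty$ with $L=o(T)$ and $\ln(NT)=o(L)$, then
$$\mathcal R_{\rm ex}(\mathcal C_{s,L})\to c_s\,M\,(\sigma^2V_{\rm ex})^{s/2}.$$

**Proof.** The lower bound is Corollary 1 with $S^\circ=0$.

For the upper bound, take $\xi=KHw$ and $\mu$ as in the proof of Theorem 2. By (9), uniformly in $t$ and $\lambda$,
$$|\mu_t^{(s)}(\lambda)|\le M\sigma^s\,\mathbb E\|\xi\|_{(t)}^s\le M(\sigma^2V_{\rm ex})^{s/2}+o(1).$$
Let $p$ attain the minimum in (5), and integrate $\int_{-1}^1(k_s-p)\mu_t^{(s)}$ by parts $s$ times. The result is $(-1)^s\mu_t(0)$ plus boundary terms at $\pm1$. Since $\mu_t$ is even, there are numbers $b_j$, depending only on $s$, such that
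$$\Big|\mu_t(0)-\sum_{j<s}b_j\,\mu_t^{(j)}(1)\Big|\le c_s\sup|\mu_t^{(s)}| .$$
Replace these derivatives by those of the polynomial interpolating $\mu_t$ at $1,1+\delta,\dots,1+(s-1)\delta$, where $\delta\le1$. By Taylor's formula, this adds at most $C\delta\sup|\mu_t^{(s)}|$ to the error. As in Theorem 2, each of the $s$ values of $\mu$ can be estimated with expected loss $C/\sqrt N$. Let $T\to\infty$ and then $\delta\to0$. $\square$

For $s=1$, this estimator is the sample mean. With only a first-derivative bound, indirect ICI is therefore asymptotically minimax, and the floor is of first order in $\sigma$. Bounds on higher derivatives lower the floor to order $\sigma^s$, but no fixed $s$ removes it.

**Remark 2 (Scope of the bounds).** The floors are worst-case statements, attained by plants whose memory is much longer than $\ln(NT)$. They do not exclude consistency for a fixed plant with short memory or a correctly specified parametric model. They concern the noise-free response to a prescribed signal, so they do not conflict with the PAC-Bayesian certificate of [1], which bounds the prediction loss on noisy closed-loop data. The upper bounds rely on the known noise spectrum, which indirect ICI does not need.

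## 5 Conclusions and future work

For a stable linear controller, Gaussian noise and plants of bounded gain and curvature, the second-order bias of indirect ICI reflects a limit of the data. With subexponentially many exogenous experiments, exactly half of its worst-case value can be removed. Under arbitrary feedback, with a known linearization and small actuator noise, an error of order $\sigma^2$ remains precisely when the linearized plant has a pole outside the unit circle.

Open questions include the exact constants for non-Gaussian noise and for classes defined through a nonlinear controller, and the full trade-off between error and $(\ln N)/T$ in the exponential regime.
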